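# On the Price of Exact Calibration under Neighbourhood Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbourhood cross validation takes each datum to be independent of the data outside a known neighbourhood, and leaves the remaining dependence unspecified. Wood asked whether the associated uncertainty quantification can be better calibrated in finite samples. This paper finds the limit of such improvement for tests about a mean, with neighbourhoods of bounded size. For every sufficiently large sample size there is a randomized test whose null rejection probability is exactly nominal under every error distribution that satisfies the neighbourhood assumption and has symmetric marginals. For Gaussian alternatives whose covariance matrix is well conditioned and has equal row sums, the least loss of power that any valid test must suffer is determined to within $o(1)$ observations. An exactly calibrated test, tuned to that covariance, attains it. For independent data of constant variance the loss is $z^2\bar d/2$ observations, where $z$ is the normal critical value and $\bar d$ the mean neighbourhood size. A separate theorem shows that, when the neighbourhoods form a connected graph, the usual intervals with quadratic variance estimates cannot in general be exact. Exact calibration extends to Gaussian penalized regression with a regular design of fixed dimension and fixed smoothing parameters.

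## 1 Introduction

Call a test *exactly calibrated* if its rejection probability equals the nominal level throughout the null hypothesis, and *valid* if that probability never exceeds the nominal level. Wood (2024) deals with short range autocorrelation in penalized regression by neighbourhood cross validation (NCV), and estimates variances by summing products of residuals over neighbouring pairs. He leaves open whether better finite sample calibration is possible.

The first contribution here is to show that the calibration error can be removed altogether, and that leaving out neighbourhoods is itself the means of removing it. The second is a lower bound on the power lost by any valid test, which the construction matches in its constant. In the setting of that bound, exact calibration therefore costs nothing beyond what validity already costs.

The closest earlier results are of three kinds. Cai, Shao and Zhang (2026), building on Chen and Shao (2004), give Berry–Esseen bounds of order $n^{-1/2}$ for locally dependent sums studentized much as Wood proposes. For stationary series, Lazarus, Lewis and Stock (2021) find a higher order trade-off between size and power within the class of kernel and series tests, while Pötscher and Preinerstorfer (2018) study when a worst case critical value controls size. Finally, finite sample guarantees are available given independent blocks, by sign changes or by a $t$ test on the block estimates (Hartigan, 1969; Ibragimov and Müller, 2010; Canay, Romano and Shaikh, 2017).

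With overlapping neighbourhoods, independent blocks have to be created by discarding data. Cutting a series into $k$ blocks loses order $k$ observations in the gaps, and the equivalent of order $n/k$ through lack of degrees of freedom, which balance at order $\sqrt n$. The loss obtained below is bounded, and the graph need not have any small cuts.

Suppose then that each $i\in\{1,\ldots,n\}$ has a neighbourhood $\alpha(i)\ni i$, with $j\in\alpha(i)\Leftrightarrow i\in\alpha(j)$ and $|\alpha(i)|\le D$. Distance and connectedness refer to the graph that joins neighbours. Let $\mathcal G$ be the space of symmetric matrices whose $(i,j)$ entry is zero for $j\notin\alpha(i)$, and let $\mathbf A\in\mathcal G$ have all its other entries equal to one.

The basic problem is to test $\theta=0$ when $\mathbf y-\theta\mathbf 1$ has a law in $\mathcal P$. Here $\mathcal P$ is the class of laws of $\mathbf e$ for which
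$$
(e_i,\mathbf e_{-\alpha(i)})\overset{d}{=}(-e_i,\mathbf e_{-\alpha(i)})\quad\text{for every }i .
$$
This holds if each $e_i$ is symmetric and independent of $\mathbf e_{-\alpha(i)}$. In particular it holds for every $N(\mathbf 0,\boldsymbol\Sigma)$ with $\boldsymbol\Sigma\in\mathcal G$. Neither stationarity nor moments are assumed.

A test is a function $\psi(\mathbf y)\in[0,1]$ giving the probability of rejection. The level is $a\in(0,1)$, the standard normal density and distribution function are $\phi$ and $\Phi$, and $z=\Phi^{-1}(1-a/2)$. If $\psi$ is exactly calibrated and $U$ is an independent uniform variable, then $\{\theta:\psi(\mathbf y-\theta\mathbf 1)<U\}$ has coverage exactly $1-a$.

Section 2 shows why adjusting the standard error cannot give exact calibration. Section 3 constructs the exact test, and section 4 finds its power and proves the matching bound. Section 5 gives examples, including penalized regression. Two lemmas are proved in the appendices.

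## 2 An obstruction for smooth intervals

Let $\mathbf y\sim N(\mathbf X\boldsymbol\beta,\boldsymbol\Sigma)$, let $\hat\theta=\mathbf w^{\sf T}\mathbf y/n$ with $\mathbf X^{\sf T}\mathbf w\ne\mathbf 0$, and put $\theta=\mathbb E\hat\theta$. Consider intervals $\hat\theta\pm s(\mathbf y)$, where $s\ge0$ is a measurable even function of the residuals. That is, $s(\mathbf y+\mathbf X\mathbf b)=s(\mathbf y)=s(-\mathbf y)$ for all $\mathbf b$. The following result is in the spirit of Linnik's (1968) work on the Behrens–Fisher problem.

**Theorem 1.** *Suppose that the coverage of $\hat\theta\pm s$ is constant over a non-empty open set of positive definite matrices in $\mathcal G$. Then, at any point where $s$ is positive and differentiable, $\{i:\partial(\hat\theta-s)/\partial y_i=0\}$ contains a set whose removal leaves a disconnected graph.*

*Proof.* Let $u$ be the Fourier transform of $\mathbb I(|\hat\theta|>s)$ minus the constant non-coverage probability. It is an even tempered distribution, and
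$$\langle u,\exp(-\boldsymbol\xi^{\sf T}\boldsymbol\Sigma\boldsymbol\xi/2)\rangle=0$$
on the given open set. By analytic continuation this holds for all $\boldsymbol\Sigma\in\mathcal G+\mathrm i\mathcal G$ with positive definite real part.

Write $\mathbf q(\boldsymbol\xi)=(\xi_i\xi_j: j\in\alpha(i),\,j\ge i)$. Then $u$ annihilates $\exp\{-\|\boldsymbol\xi\|^2+\mathrm i\mathbf t^{\sf T}\mathbf q(\boldsymbol\xi)\}$ for every real $\mathbf t$. The Schwartz seminorms of these functions grow polynomially in $\mathbf t$, and $\|\boldsymbol\xi\|^2$ is linear in $\mathbf q$. Fourier inversion therefore gives
$$
\langle u,F\circ\mathbf q\rangle=0\quad\text{for all }F\in C_c^\infty. \tag{1}
$$

Let $\boldsymbol\nu$ be the gradient of $\hat\theta-s$ at a point $\mathbf y^*$ as in the statement. It is non-zero, since $\mathbf X^{\sf T}\boldsymbol\nu=\mathbf X^{\sf T}\mathbf w/n$. If the conclusion fails, then the support of $\boldsymbol\nu$ is connected and meets every neighbourhood. The same is true of every $\boldsymbol\xi_0$ in some open cone around $\boldsymbol\nu$.

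For such a $\boldsymbol\xi_0$, connectedness implies that $\mathbf q(\boldsymbol\xi)=\mathbf q(\boldsymbol\xi_0)$ only when $\boldsymbol\xi=\pm\boldsymbol\xi_0$. Because the support meets every neighbourhood, the derivative of $\mathbf q$ at $\boldsymbol\xi_0$ is injective. The map $\mathbf q$ is also proper. Hence every even smooth function supported close enough to $\pm\boldsymbol\xi_0$ has the form $F\circ\mathbf q$. By (1) and the evenness of $u$, it follows that $u$ vanishes on the cone.

Now shift $\mathbf y^*$ by some $\mathbf X\mathbf b$ so that $\hat\theta=s>0$ there. As $\epsilon\downarrow0$, the indicator $\mathbb I(|\hat\theta|>s)$ evaluated at $\mathbf y^*+\epsilon\mathbf v$ tends to $\mathbb I(\boldsymbol\nu^{\sf T}\mathbf v>0)$ for almost every $\mathbf v$. Translations, dilations and bounded limits all preserve the vanishing of a Fourier transform on an open cone. But the transform of the limit has the whole line through $\boldsymbol\nu$ as its support, a contradiction. ∎

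For example, suppose that the graph is connected, that no $w_i$ is zero, and that $s^2=\max(\mathbf y^{\sf T}\mathbf M\mathbf y,0)$, with $\mathbf M$ symmetric and $\mathbf{MX}=\mathbf 0$. For unpenalized least squares, Wood's estimators have this form, with ordinary or cross validated residuals and any fixed critical value.

If $s\not\equiv0$, constant coverage would make the polynomial $\prod_i\{(\mathbf M\mathbf y)_i^2-(w_i/n)^2\,\mathbf y^{\sf T}\mathbf M\mathbf y\}$ vanish on an open set. One factor would then vanish identically, forcing $\mathbf M$ to have rank one. So no such interval with $\operatorname{rank}\mathbf M\ge2$ is exactly calibrated.

## 3 An exactly calibrated test

Let $\ell=\log n$, and let $x_i$ be $y_i$ clipped to $[-\ell,\ell]$. A *cross validated sum* is a statistic
$$
\sum_{i=1}^n x_i\,g_i(\mathbf x_{-\alpha(i)}),
$$
with the $g_i$ bounded and measurable. Every such sum has mean zero under every law in $\mathcal P$. The plan is to find one that, when added to $a$, stays within $[0,1]$ and almost reproduces a Wald test. Building similar tests by adding functions of mean zero to a constant goes back to Wijsman (1958).

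A *window of order $r$* is a symmetric matrix $\mathbf B$ with $B_{ij}=1$ for $j\in\alpha(i)$, with all $|B_{ij}|\le r$, and with $B_{ij}=0$ when $i$ and $j$ are more than $r$ apart. These are graph versions of the flat-top windows of Politis and Romano (1995). Define
$$
Y_i=\sum_jB_{ij}x_j,\qquad S=\frac1{\sqrt n}\sum_ix_i,\qquad Q=\frac1n\sum_ix_iY_i,\qquad K(\tau)=\frac1n\sum_i x_i\frac{\sin\tau Y_i}{\tau},
$$
so that $K(0)=Q$. For $\mathbf B=\mathbf A$, the statistic $Q$ is Wood's sum over neighbouring pairs, with residuals taken about the hypothesised mean.

**Theorem 2.** *There are constants $n_0$ and $C$, depending only on $a$, $D$ and $r$, with the following property. Let $n\ge n_0$, let $\mathbf B$ be a window of order $r$, let $1/\ell\le R\le\ell$ and put $\omega=R\sqrt n$. Then there is a test $\psi$ such that*

*(i) $\psi-a$ is a cross validated sum, so $\mathbb E\psi=a$ under every law in $\mathcal P$;*

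*(ii) whenever $K(\tau)\ge2/\ell$ for all $\tau\in[0,R]$,*
$$
\big|\psi-\mathbb I(|S|>z\sqrt Q)\big|\le C\big(1+\omega\big||S|-z\sqrt Q\big|\big)^{-5}+Cn^{-2}; \tag{2}
$$

*(iii) whenever $|S|\ge2n^{1/30}$, we have $\psi\ge1-Cn^{-2}$.*

The proof is deterministic. A slightly smoothed Wald test is split into its low and high frequencies in $S$, and the two parts are converted into cross validated sums by different devices.

### 3.1 Two ways of making cross validated sums

Write $u\lesssim\epsilon$ if $|u|\le C\ell^C\epsilon$ uniformly, where $C$ may depend on $a$, $D$, $r$ and the order of any derivative involved. Write $F\approx G$ if $F-G$ differs from a cross validated sum by $O(n^{-3})$, uniformly over $\mathbf x\in[-\ell,\ell]^n$. Put
$$t_0=n^{1/30},\qquad\delta=t_0^3/\sqrt n=n^{-2/5}.$$
Fix a smooth function $g:\mathbb R\to[0,1]$ that is zero on $(-\infty,1]$ and one on $[2,\infty)$.

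A *local average* is a statistic $n^{-1}\sum_iu_i(\mathbf x)$, where each $u_i\lesssim1$ is continuous and involves only the $x_j$ within a bounded distance of $i$. Let $\tau_j=j\ell^{-5}$, $j=0,1,\ldots$, run through $[0,R]$.

Throughout, $\mathbf T$ is a vector of $\lesssim1$ local averages. Its leading components are the $K(\tau_j)$, and others are appended as needed. The coordinate corresponding to $K(0)=Q$ is written $q$. Functions of $\mathbf T$ are defined on a box, with coordinates $\lesssim1$, that contains its range.

Let $\mathcal C(\epsilon)$ consist of the smooth functions $F(s,\mathbf T)$ with two properties. They vanish when any leading component of $\mathbf T$ is below $1/\ell$, and their partial derivatives of each total order $j\ge0$ are $\lesssim\epsilon t_0^j$. Such a function is identified with the statistic $F(S,\mathbf T)$. With $Z\sim N(0,1)$, let
$$\bar F(\mathbf T)=\mathbb E F(\sqrt qZ,\mathbf T),$$
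which also belongs to $\mathcal C(\epsilon)$.

**Lemma 1 (low frequencies).** *If $\epsilon\le1$ and $F\in\mathcal C(\epsilon)$ is even in $s$, then $F\approx\bar F+c$ for some $c\in\mathcal C(\epsilon\delta^2)$ that does not depend on $s$.*

For the second device let $m(t)=n^{-1/2}\sum_ix_i\exp(-\mathrm itY_i/\sqrt n)$.

**Lemma 2 (high frequencies).** *Let $\mathbf V$ have $\lesssim1$ components, each $\sqrt n$ times a local average. Let $f$ and its derivatives of each fixed order be $\lesssim1$ on a box containing the range of $\mathbf V$. Suppose that $f(\mathbf V)=0$ whenever $|m(t)|<n^{1/60}$. Then $f(\mathbf V)e^{\mathrm itS}$ differs from a complex valued cross validated sum by $O(n^{-4})$, uniformly in $\mathbf x$ and $t$.*

The lemmas are proved in Appendices A and B.

### 3.2 Proof of Theorem 2

Take $n$ large, and let $\chi=\prod_jg\{\ell K(\tau_j)\}$, which belongs to $\mathcal C(1)$. The function $K$ is even and $|K'|\le C\ell^3$. So if every $K(\tau_j)\ge1/\ell$, then $K\ge1/(2\ell)$ on $[-R,R]$. In that case
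$$
|m(t)|\ge|\operatorname{Im}m(t)|=|t|K(t/\sqrt n)\ge n^{1/60}\qquad(t_0\le|t|\le\omega). \tag{3}
$$

*Smoothing.* Let $\kappa$ be the probability density proportional to the convolution of $\{\sin(u/6)/u\}^6$ with $\mathbb I(|u|\le1)$. It is even, and lies between two positive multiples of $(1+|u|)^{-6}$. Its characteristic function $\hat\kappa$ vanishes outside $[-1,1]$. For $q\ge1/\ell$, define a smoothed Wald test $h$ and a bump $b$ at its critical values:
$$
h=1-\int_{\omega(s-z\sqrt q)}^{\omega(s+z\sqrt q)}\kappa(u)\,du=1-\int_{-\omega}^{\omega}e^{\mathrm its}\,\hat\kappa(t/\omega)\frac{\sin(tz\sqrt q)}{\pi t}\,dt,
$$
$$
b=\omega\sum_\pm\kappa\{\omega(s\pm z\sqrt q)\}=\int_{-\omega}^{\omega}e^{\mathrm its}\,\hat\kappa(t/\omega)\frac{\cos(tz\sqrt q)}{\pi}\,dt .
$$
The first interval of integration has length at least one, and $\kappa$ varies by a bounded factor over any unit interval. Hence
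$$
0\le b\le C\omega\min(h,1-h). \tag{4}
$$
The tail bound on $\kappa$ gives
$$
\big|h-\mathbb I(|s|>z\sqrt q)\big|\le C\big(1+\omega\big||s|-z\sqrt q\big|\big)^{-5}. \tag{5}
$$

*Removing the high frequencies.* Let $h_0$ and $b_0$ result from restricting the Fourier integrals to $|t|\le t_0$. Let $c\in\mathcal C(\epsilon)$ be free of $s$, with $\epsilon\le1$. Then
$$ch\approx ch_0,\qquad cb\approx cb_0 .$$
To see this, apply Lemma 2 at each frequency $t_0<|t|\le\omega$, with $\mathbf V=\sqrt n\,\mathbf T$. Each derivative with respect to $\mathbf V$ costs a factor $\lesssim\omega/\sqrt n\lesssim1$, and (3) supplies the support condition. The sums produced by the lemma are continuous in $t$. Integrating them over $t$ and taking real parts gives a cross validated sum, with error $O(\omega n^{-4})$.

*Removing the low frequencies.* Differentiation under the integral shows that $ch_0\in\mathcal C(\epsilon)$ and $cb_0\in\mathcal C(\epsilon t_0)$. Both are even in $s$. Forming $\bar h_0$ and $\bar b_0$ replaces $e^{\mathrm its}$ by $e^{-qt^2/2}$, and $|1-\hat\kappa(t/\omega)|\le Ct^2/\omega^2$. So, for $1/\ell\le q\lesssim1$, the functions
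$$\bar h_0-a\qquad\text{and}\qquad\bar b_0-2\phi(z)/\sqrt q$$
are $\lesssim1/n$, together with all their derivatives. In particular $1/\bar b_0$ and its derivatives are $\lesssim1$.

Lemma 1 now gives $\chi(h-a)\approx c_1$, with $c_1\in\mathcal C(\delta^2)$ free of $s$. The remainder $c_1$ is next moved to the critical values, where there is room for it. If $c_j\in\mathcal C(\epsilon)$ is free of $s$ and $\epsilon\le\delta^2$, then Lemma 1 applied to $(c_j/\bar b_0)b_0$ gives
$$
c_j\approx(c_j/\bar b_0)\,b+c_{j+1},\qquad c_{j+1}\in\mathcal C(\epsilon t_0\delta^2),
$$
with $c_{j+1}$ again free of $s$. After a fixed number of steps the remainder is $O(n^{-3})$. Thus
$$
\chi(h-a)\approx c_*b\quad\text{for some }c_*\in\mathcal C(n^{-4/5})\text{ free of }s. \tag{6}
$$

*Assembly.* Since $m(0)=S$, Lemma 2 with $t=0$ and $\mathbf V=(\sqrt n\,\mathbf T,S)$ gives $(1-\chi)g(|S|/t_0)\approx0$. Together with (6), this shows that
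$$
\psi_0=\chi h+(1-\chi)\{a+(1-a)g(|S|/t_0)\}-c_*b\ \approx\ a .
$$

It remains to check the range. If $Q<1/\ell$, the terms containing $h$ and $b$ are zero and $\psi_0\in[a,1]$. Otherwise, since $c_*\omega\lesssim n^{-3/10}$, inequality (4) gives
$$|c_*b|\le a(1-a)\min(h,1-h).\tag{7}$$
The quantity $\chi h+(1-\chi)a$ is at least $ah$ and at most $1-(1-a)(1-h)$. So $\psi_0\ge0$ everywhere, and $\psi_0\le1$ when $|S|\le t_0$. When $|S|>t_0$ we have $b\lesssim\omega^{-5}$, because $Q\lesssim1$, and so $\psi_0\le1+O(n^{-3})$.

Let $N$ be a cross validated sum with $\psi_0-a-N=O(n^{-3})$, and set
$$\psi=a+(1-n^{-2})N .$$
For large $n$ this lies in $[0,1]$, proving (i), and $\psi=\psi_0+O(n^{-2})$. Under the condition in (ii) we have $\chi=1$, so (2) follows from (5) and (7). The same two inequalities give (iii). ∎

## 4 The price in power

Consider a sequence of neighbourhood systems, with $D$ fixed, and of matrices $\boldsymbol\Sigma\in\mathcal G$ such that
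$$
\boldsymbol\Sigma\text{ has eigenvalues in }[1/M,M],\qquad\boldsymbol\Sigma\mathbf 1=v\mathbf 1, \tag{8}
$$
with $M$ fixed. The second condition makes the sample mean efficient. It holds for independent data of constant variance, and for stationary data on a circle or torus.

Fix $\mu>0$, and let $\Pi(\psi)$ be the power of $\psi$ averaged over the two alternatives $N(\pm\mu\sqrt{v/n}\,\mathbf 1,\boldsymbol\Sigma)$. Were $\boldsymbol\Sigma$ known, the best test would be $\psi_z=\mathbb I(|W|>z)$, where $W=\mathbf 1^{\sf T}\mathbf y/\sqrt{nv}$. Its power is $\pi(\mu)=\Phi(\mu-z)+\Phi(-\mu-z)$. Following Hodges and Lehmann (1970), measure any shortfall by the *deficiency*
$$
\operatorname{def}(\psi)=\frac{2n\{\pi(\mu)-\Pi(\psi)\}}{\mu\pi'(\mu)} .
$$
When this is bounded, $\psi$ has the power that $\psi_z$ would have with $n-\operatorname{def}(\psi)+o(1)$ observations and the same $v$.

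Define
$$
d(\mathbf B)=\frac{\operatorname{tr}\{(\mathbf B\boldsymbol\Sigma)^2\}}{nv^2},\qquad d^*=\min\big\{d(\mathbf B):\mathbf B=\mathbf B^{\sf T},\ B_{ij}=1\text{ for }j\in\alpha(i)\big\}.
$$
Every such $\mathbf B$ has $\operatorname{tr}(\mathbf B\boldsymbol\Sigma)=nv$, so $1\le d^*\le d(\mathbf A)=O(1)$.

**Theorem 3.** *Assume (8).*

*(i) For windows $\mathbf B$ of fixed order, the test of Theorem 2 with $R=(\log\ell)^{1/3}$ has deficiency $z^2d(\mathbf B)/2+o(1)$.*

*(ii) Any sequence of tests that are valid for all centred Gaussian laws with covariance in $\mathcal G$ has deficiency at least $z^2d^*/2-o(1)$.*

*(iii) There are tests, exactly calibrated over $\mathcal P$, with deficiency $z^2d^*/2+o(1)$.*

The tests in (iii) use a window chosen for $\boldsymbol\Sigma$. Their calibration does not depend on that choice being right.

In the proof, expectations are under $N(\mathbf 0,\boldsymbol\Sigma)$ unless stated otherwise. The averaged likelihood ratio is $L=L(W)$, where $L(w)=e^{-\mu^2/2}\cosh\mu w$. Put $L_0=L(z)$, and note that
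$$
L'(z)\phi(z)=\mu\pi'(\mu)/2. \tag{9}
$$
By (8), the residual vector $\mathbf y^\perp=\mathbf y-\bar y\mathbf 1$ is independent of $W$.

### 4.1 The power of the exact test

Since $\mathbb E\psi=\mathbb E\psi_z=a$,
$$
\pi(\mu)-\Pi(\psi)=\mathbb E\{(\psi_z-\psi)(L-L_0)\}. \tag{10}
$$
By Cauchy–Schwarz, events of probability $O(n^{-4})$ may be neglected in (10). Clipping is one such event, so $Y_i$, $Q$ and $K$ can be computed from $\mathbf y$.

First consider the condition in Theorem 2(ii). We have $\operatorname{cov}(y_i,Y_i)=v$. Hence, for $\tau\le R$ and large $n$,
$$
\mathbb E\,y_i\sin(\tau Y_i)/\tau=v\exp\{-\tau^2\operatorname{var}(Y_i)/2\}\ge4/\ell .
$$
The summands of $K(\tau)$ have bounded moments and a dependency graph of bounded degree. So the $2k$th central moment of $K(\tau)$ is $O(n^{-k})$. Outside a negligible event, all the $K(\tau_j)$ therefore exceed $3/\ell$. The bound on $K'$ then shows that (2) applies.

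Next let $Q^\perp=\mathbf y^{\perp\sf T}\mathbf B\mathbf y^\perp/n$, and define $\Delta$ by $z+\Delta=z\{\max(Q^\perp,0)/v\}^{1/2}$. Then $\Delta$ is independent of $W$. Since $\mathbf B$ has bounded operator norm, $Q-Q^\perp=O(1/n)$ and $Q-v=O(n^{-1/2})$ in every $L^k$ norm. Also $\mathbb E(Q-v)^2=2v^2d(\mathbf B)/n$. Therefore
$$
\mathbb E\Delta^2=\frac{z^2d(\mathbf B)}{2n}+o(1/n),\qquad\mathbb E|\Delta|^3=O(n^{-3/2}).
$$

Outside a negligible event, $z+\Delta$ is within $1/\omega$ of $z\sqrt{Q/v}$. After enlarging $C$, (2) becomes
$$
\big|\psi-\mathbb I(|W|>z+\Delta)\big|\le C\big(1+\omega\big||W|-z-\Delta\big|\big)^{-5}+Cn^{-2}.
$$
Now $|L(w)-L_0|\phi(w)\le C\big||w|-z\big|$ for all $w$. So replacing $\psi$ by this indicator changes (10) by $O(\omega^{-2}+\omega^{-1}\mathbb E|\Delta|+n^{-2})$. This is $o(1/n)$, because $R\to\infty$. What remains of (10) is
$$
2\,\mathbb E\int_z^{z+\Delta}\{L(w)-L_0\}\phi(w)\,dw=L'(z)\phi(z)\,\mathbb E\Delta^2+O(n^{-3/2}).
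$$
With (9), this proves (i).

### 4.2 The lower bound

As in Lehmann and Stein's (1948) treatment of Student's problem, a single null distribution with a slightly altered covariance is enough. Take $\mathbf H\in\mathcal G$ with bounded entries, and set
$$\boldsymbol\Gamma=\boldsymbol\Sigma^{-1/2}\mathbf H\boldsymbol\Sigma^{-1/2},\qquad\gamma=\mathbf 1^{\sf T}\mathbf H\mathbf 1/(nv).$$
Suppose that $\operatorname{tr}(\boldsymbol\Gamma^2)/n$ is bounded away from zero. For $\epsilon=O(1/n)$, let $\Lambda$ be the likelihood ratio of $N(\mathbf 0,\boldsymbol\Sigma+\epsilon\mathbf H)$ to $N(\mathbf 0,\boldsymbol\Sigma)$.

A valid test has $\mathbb E(\psi\Lambda)\le a$, and so
$$
\begin{aligned}
\Pi(\psi)&\le L_0a+\mathbb E(L-L_0\Lambda)_+\\
&=\pi(\mu)-L_0\{\mathbb E(\psi_z\Lambda)-a\}+\mathbb E\,\rho\{L-L_0,\,L_0(\Lambda-1)\}.
\end{aligned}\tag{11}
$$
Here $\rho(x,u)=(x-u)_+-(x-u)\mathbb I(x>0)$. This function is 1-Lipschitz in $u$, and vanishes when $|x|>|u|$. Under the altered null, $W$ has variance $1+\epsilon\gamma$, which gives
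$$
\mathbb E(\psi_z\Lambda)-a=z\phi(z)\gamma\epsilon+O(n^{-2}).
$$

For the last term of (11), put $\boldsymbol\zeta=\boldsymbol\Sigma^{-1/2}\mathbf y$ and $U=\epsilon(\boldsymbol\zeta^{\sf T}\boldsymbol\Gamma\boldsymbol\zeta-\operatorname{tr}\boldsymbol\Gamma)/2$. Gaussian integration gives
$$
\mathbb E\Lambda^2=\det(\mathbf I-\epsilon^2\boldsymbol\Gamma^2)^{-1/2},\qquad\mathbb E(\Lambda U)=\mathbb EU^2=\epsilon^2\operatorname{tr}(\boldsymbol\Gamma^2)/2 .
$$
Hence $\mathbb E(\Lambda-1-U)^2=O(n^{-2})$.

Let $U^\perp$ be $U$ evaluated at $\mathbf y^\perp$. As $\boldsymbol\Gamma$ has bounded operator norm, $U-U^\perp=O(1/n)$ in $L^2$. By Cauchy–Schwarz, replacing $\Lambda-1$ by $U^\perp$ in the last term of (11) costs at most
$$
O(1/n)\,\Pr\{|L-L_0|\le L_0\max(|\Lambda-1|,|U^\perp|)\}^{1/2}=o(1/n).
$$

Near $L_0$ the density of $L$ is smooth, and at $L_0$ it equals $2\phi(z)/L'(z)$. So for every real $u$,
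$$\mathbb E\rho(L-L_0,u)=\phi(z)u^2/L'(z)+O(|u|^3).$$
The variable $U^\perp$ is independent of $L$, and has third absolute moment $O(n^{-3/2})$. Thus
$$
\Pi(\psi)\le\pi(\mu)-L_0z\phi(z)\gamma\epsilon+\frac{L_0^2\phi(z)}{2L'(z)}\epsilon^2\operatorname{tr}(\boldsymbol\Gamma^2)+o(1/n).
$$
Choose $\epsilon=z\gamma L'(z)/\{L_0\operatorname{tr}(\boldsymbol\Gamma^2)\}$, which is $O(1/n)$. Using (9),
$$
\operatorname{def}(\psi)\ge\frac{z^2}2\,\frac{n\gamma^2}{\operatorname{tr}(\boldsymbol\Gamma^2)}-o(1). \tag{12}
$$

### 4.3 The two bounds meet

Let $\mathcal G^\perp$ be the space of symmetric matrices that vanish at neighbouring pairs, and let $P^\perp$ be the projection onto it. The minimizer $\mathbf B^*$ of $d$ over $\mathbf A+\mathcal G^\perp$ is unique. It is characterised by
$$\mathbf H^*=\boldsymbol\Sigma\mathbf B^*\boldsymbol\Sigma\in\mathcal G .$$
Every $\mathbf H\in\mathcal G$ satisfies $\mathbf 1^{\sf T}\mathbf H\mathbf 1=\operatorname{tr}(\mathbf B^*\mathbf H)$. Cauchy–Schwarz therefore gives
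$$
n\gamma^2/\operatorname{tr}(\boldsymbol\Gamma^2)\le d^*. \tag{13}
$$
Equality holds at $\mathbf H^*$, for which $\gamma=vd^*$ and $\operatorname{tr}(\boldsymbol\Gamma^2)=nv^2d^*$.

It remains to approximate $\mathbf B^*$ and $\mathbf H^*$ by matrices of the permitted kinds. Set
$$\mathbf B_0=\mathbf A,\qquad\mathbf B_{k+1}=\mathbf B_k-M^{-2}P^\perp(\boldsymbol\Sigma\mathbf B_k\boldsymbol\Sigma).$$
On $\mathcal G^\perp$ the map $\mathbf E\mapsto P^\perp(\boldsymbol\Sigma\mathbf E\boldsymbol\Sigma)$ is self-adjoint, with spectrum in $[M^{-2},M^2]$. So in the Frobenius norm
$$\|\mathbf B_k-\mathbf B^*\|\le C(1-M^{-4})^k\sqrt n .$$

For fixed $k$, the matrix $\mathbf B_k$ is a window of fixed order. The projection $\mathbf H_k$ of $\boldsymbol\Sigma\mathbf B_k\boldsymbol\Sigma$ onto $\mathcal G$ has bounded entries, and its distance from $\mathbf H^*$ obeys a bound of the same form. As $k\to\infty$, both $d(\mathbf B_k)$ and the value of $n\gamma^2/\operatorname{tr}(\boldsymbol\Gamma^2)$ at $\mathbf H_k$ therefore approach $d^*$, uniformly in $n$.

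Now (12) proves (ii). Applying (i) to $\mathbf B_k$, with $k$ increasing slowly enough with $n$, proves (iii). ∎

## 5 Examples

### 5.1 Guarding against autocorrelation that is absent

If $\boldsymbol\Sigma=\sigma^2\mathbf I$, then $\mathbf B^*=\mathbf A$ and
$$d^*=\bar d=n^{-1}\sum_i|\alpha(i)| .$$
Wood's window is optimal here, and one test attains the bound for every fixed $\sigma$ and $\mu$. The price, $z^2\bar d/2$ observations, depends on the graph only through its mean neighbourhood size.

For $\bar d=1$ this is Hodges and Lehmann's deficiency for Student's test. Wood's simulations use neighbourhoods of sizes 9 and 25. At the 5% level the corresponding limiting prices are 17.3 and 48.0 observations.

### 5.2 A moving average

On a circle, let $\alpha(i)=\{i-1,i,i+1\}$. Let the errors be $\varepsilon_i+\vartheta\varepsilon_{i-1}$, with the $\varepsilon_i$ independent $N(0,1)$ and $0<|\vartheta|<1$. Then
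$$
d(\mathbf A)=2+\frac{(1+\vartheta^2)^2}{(1+\vartheta)^4}\quad(n\ge5),\qquad d^*\to\frac{3-\vartheta}{1+\vartheta}.
$$

The first formula follows by multiplying out $\mathbf A\boldsymbol\Sigma$. For the second, uniqueness makes $\mathbf H^*$ circulant. For circulant $\mathbf H\in\mathcal G$, the eigenvalues of $\boldsymbol\Gamma$ are the values at the Fourier frequencies of an arbitrary linear combination of $1$ and
$$p(\lambda)=(1-\vartheta^2)/|1+\vartheta e^{\mathrm i\lambda}|^2,$$
and $\gamma$ is the value at zero. Over the circle, $p$ has mean one and variance $2\vartheta^2/(1-\vartheta^2)$. The maximum of the left side of (13) therefore tends to $1+\{p(0)-1\}^2/\operatorname{var}(p)$, which is the stated limit.

At $\vartheta=0.8$ the two values are 2.26 and 1.22. So under autocorrelation it can pay to include products of residuals that are *not* neighbours. These products have mean zero, and act as control variates.

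### 5.3 Penalized regression

Return to the model of section 2, with a fixed number $p$ of coefficients. The estimator $\hat\theta=\mathbf w^{\sf T}\mathbf y/n$ might be a fitted value from penalized least squares with given smoothing parameters. The target is $\theta=\mathbb E\hat\theta$, so smoothing bias is not addressed.

Call the design *regular* if, for some fixed $c>0$:

- the entries of $\mathbf w$ and $\mathbf X$ are bounded, and $\|\mathbf X^{\sf T}\mathbf w\|\ge cn$;
- the rows of $\mathbf X$ can be split into groups of bounded size, whose submatrices satisfy $\mathbf X_k^{\sf T}\mathbf X_k\succeq c\mathbf I$.

The groups need not consist of neighbours. For a fixed B-spline basis and an evenly spaced covariate, interleaved subsamples will do.

**Corollary.** *For a regular design, bounded neighbourhoods and large $n$, there is a test of $\theta=\theta_0$ whose rejection probability is exactly $a$ for every null $\boldsymbol\beta$ and every covariance matrix in $\mathcal G$. If the eigenvalues of $\boldsymbol\Sigma$ lie in $[1/M,M]$ and $\theta-\theta_0=O(n^{-1/2})$, then the test differs by $o_p(1)$ from $\mathbb I\{|\hat\theta-\theta_0|>z\operatorname{sd}(\hat\theta)\}$.*

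*Proof.* By subtracting a null mean vector we may take $\theta_0=0$. Let $\mathbf X_0=\mathbf X\mathbf Z$, where the columns of $\mathbf Z$ are an orthonormal basis for the orthogonal complement of $\mathbf X^{\sf T}\mathbf w$. The null hypothesis says that $\mathbb E\mathbf y$ is in the column space of $\mathbf X_0$.

Let there be $N$ groups, and let $\mathbf w_k$ be $\mathbf w$ with the entries outside group $k$ set to zero. The vectors $\mathbf X_0^{\sf T}\mathbf w_k$ are bounded and sum to zero. The Steinitz lemma (Grinberg and Sevast'yanov, 1980) states that vectors of norm at most one in $\mathbb R^j$ that sum to zero can be ordered so that all partial sums have norm at most $j$. Order the groups in this way.

By regularity there are bounded vectors $\mathbf v_k$, supported on group $k$, such that
$$\mathbf X_0^{\sf T}\mathbf v_k=\sum_{j\le k}\mathbf X_0^{\sf T}\mathbf w_j,\qquad\mathbf v_0=\mathbf v_N=\mathbf 0 .$$
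Define $\tilde y_k=(\mathbf w_k+\mathbf v_{k-1}-\mathbf v_k)^{\sf T}\mathbf y$. Each of these contrasts annihilates $\mathbf X_0$, and $\sum_k\tilde y_k=n\hat\theta$.

Each contrast involves at most two groups. So under the null $\tilde{\mathbf y}$ is centred Gaussian, with known neighbourhoods of bounded size. Apply Theorem 2 to $\tilde{\mathbf y}$, with the window $\mathbf A$ of these neighbourhoods and $R=1/\log N$. This gives exact calibration.

Under the further conditions $\mathbb E\tilde y_k=O(n^{-1/2})$, and clipping has vanishing probability. Chebyshev's inequality gives $Q=\mathbf w^{\sf T}\boldsymbol\Sigma\mathbf w/N+o_p(1)$, and the leading term is bounded away from zero and infinity. Also
$$\sup_{0\le\tau\le R}|K(\tau)-Q|\le R^2N^{-1}\sum_k|x_kY_k^3|=o_p(1).$$
Hence (2) applies with probability tending to one. As $\omega\to\infty$, the result follows. ∎

## 6 Conclusions

For a mean with symmetric errors and bounded neighbourhoods, Wood's question has a positive answer: the independence assumption behind NCV permits calibration with no error at all. Under (8), the least possible price is $z^2d^*/2$ observations, and accepting a conservative test does not lower it. Wood's sum over neighbouring pairs is the optimal variance estimate for this purpose when the data turn out to be independent with constant variance. Under autocorrelation it can be strictly improved.

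The results locate a limit, and do not yet provide a practical procedure. The tests are randomized, the value of $n_0$ delivered by the proof is very large, and the confidence sets need not be intervals. Theorem 1 shows that some departure from the familiar smooth form cannot be avoided. The sharp constant in the presence of nuisance coefficients remains open, as does the effect of growing neighbourhoods, estimated smoothing parameters and smoothing bias.

## Appendix A: Proof of Lemma 1

The argument iterates Stein's (1972) equation, as is done for expectations by Barbour (1986) and Rinott and Rotar (2003). Here the expansion is kept as an identity in $\mathbf x$, with empirical averages in place of moments.

For any $F\in\mathcal C(\epsilon)$, let
$$
f(s,\mathbf T)=\int_0^1\mathbb E\,\partial_sF\big(us+\sqrt{q(1-u^2)}\,Z,\ \mathbf T\big)\,du ,
$$
taken as zero for $q<1/\ell$. Then $f\in\mathcal C(\epsilon t_0)$. Differentiating $\mathbb EF(us+\sqrt{q(1-u^2)}Z,\mathbf T)$ in $u$, and using Gaussian integration by parts, gives
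$$sf-q\,\partial_sf=F-\bar F .$$

Let $\mathbf T^{(i)}$ be $\mathbf T$ recomputed with $\mathbf x_{\alpha(i)}$ set to zero, and put $\mathbf U_i=n(\mathbf T-\mathbf T^{(i)})$. Then $\mathbf U_i\lesssim1$, and it involves only data within a bounded distance of $i$. Since $B_{ij}=1$ on $\alpha(i)$, the quantity $S-Y_i/\sqrt n$ does not involve $\mathbf x_{\alpha(i)}$. Hence
$$
N=n^{-1/2}\sum_ix_i\,f\big(S-Y_i/\sqrt n,\ \mathbf T-\mathbf U_i/n\big)
$$
is a cross validated sum.

Expand $f$ about $(S,\mathbf T)$. With $\mathbf k$ a multi-index,
$$
N=\sum_{j+|\mathbf k|<10}\frac{(-1)^{j+|\mathbf k|}}{j!\,\mathbf k!}\,n^{(1-j)/2-|\mathbf k|}\Big(\frac1n\sum_ix_iY_i^j\mathbf U_i^{\mathbf k}\Big)\partial_s^j\partial_{\mathbf T}^{\mathbf k}f(S,\mathbf T)+O(n^{-3}),
$$
since the remainder is $\lesssim n^{1/2}t_0^{11}n^{-5}$.

The terms with $\mathbf k=\mathbf 0$ and $j\le1$ sum to $Sf-Q\,\partial_sf=F-\bar F$. In every other term the bracket is a local average, which we append to $\mathbf T$. The terms with $j+2|\mathbf k|=2$ then lie in $\mathcal C(\epsilon\delta)$, and those with $j+2|\mathbf k|\ge3$ lie in $\mathcal C(\epsilon\delta^2)$. There are $\lesssim1$ terms in all. So
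$$
F\approx\bar F+F_1,\qquad F_1\in\mathcal C(\epsilon\delta).
$$

If $F$ is even in $s$, then $f$ is odd. The terms with $j+2|\mathbf k|=2$ have $j$ even, so they too are odd in $s$ and contribute nothing to $\bar F_1$. Thus $\bar F_1\in\mathcal C(\epsilon\delta^2)$.

Repeating the general step gives $F\approx\bar F+\bar F_1+\cdots+\bar F_7+F_8$, with $F_j\in\mathcal C(\epsilon\delta^j)$. Since $F_8=O(n^{-3})$, we may take $c=\bar F_1+\cdots+\bar F_7$. ∎

## Appendix B: Proof of Lemma 2

The use of many well separated sites to control high frequencies is in the spirit of Götze and Hipp (1983).

Append the real and imaginary parts of $m=m(t)$ to $\mathbf V$. Take $k=300$, and set
$$\tilde f=f\,g(2|m|/n^{1/60})\,m^{-k}.$$
Then $f=\tilde f m^k$ at every $\mathbf x$. The derivatives of $\tilde f$ of each fixed order, including order zero, are $\lesssim n^{-5}$. Expanding $m^k$,
$$
fe^{\mathrm itS}=n^{-k/2}\sum_{i_1,\ldots,i_k}\tilde f\,e^{\mathrm itS}\prod_{l=1}^kx_{i_l}e^{-\mathrm itY_{i_l}/\sqrt n}. \tag{14}
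$$

Choose a constant $r_1$ so large that two things hold whenever $i$ and $i'$ are more than $r_1$ apart:

- neither $x_{i'}$ nor $Y_{i'}$ involves $\mathbf x_{\alpha(i)}$;
- no summand of $\mathbf V$ involves both $\mathbf x_{\alpha(i)}$ and $\mathbf x_{\alpha(i')}$.

Given a tuple in (14), let $J$ be the set of positions $l$ for which $i_l$ is more than $r_1$ from the indices in all other positions. Let $E_i$ be the operation of setting $\mathbf x_{\alpha(i)}$ to zero. These operations commute. Split $\tilde f$ as
$$
\tilde f=\Big\{\tilde f-\prod_{l\in J}(1-E_{i_l})\tilde f\Big\}+\prod_{l\in J}(1-E_{i_l})\tilde f .
$$

The part in braces is a signed sum of functions, each free of $\mathbf x_{\alpha(i_l)}$ for some $l\in J$. For that $l$, the factor $\exp\{\mathrm it(S-Y_{i_l}/\sqrt n)\}$ is also free of $\mathbf x_{\alpha(i_l)}$, as are the factors from all other positions. Only the factor $x_{i_l}$ remains. So this part contributes a cross validated sum to (14).

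For the other part, the choice of $r_1$ ensures that the operations $E_{i_l}$, $l\in J$, change $\mathbf V$ additively. Each change has norm $\lesssim n^{-1/2}$. So $\prod_{l\in J}(1-E_{i_l})\tilde f$ is an ordinary mixed difference of order $j=|J|$, and is $\lesssim n^{-5-j/2}$.

The $k-j$ remaining positions fall into at most $(k-j)/2$ groups of bounded diameter. Hence there are $O(n^{j+(k-j)/2})$ tuples with $|J|=j$. For each $j$, the total contribution of the mixed differences to (14) is
$$
\lesssim n^{-k/2}\,n^{(k+j)/2}\,n^{-5-j/2}=n^{-5}.
$$
No bound depends on $t$, and the construction is continuous in $t$ whenever $f$ is. ∎
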